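# Optimal convergence exponents for a regularization of Prandtl–Reuss perfect plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Rösel proved that their regularization of a time step of perfect plasticity converges as the penalty parameter tends to infinity. We determine the worst-case exponent of convergence of the stresses for a clamped body that starts from the zero state. Over all safe volume forces in $L^N$ and all bounded convex sets of admissible deviatoric stresses, it is $1/6$ in dimension $N=2$ and $1/14$ in dimension $N=3$. We also determine it for forces in $L^q$, $N<q\le\infty$. Every smaller exponent is achieved without regularity assumptions on the solution. Larger exponents are excluded in the plane by a single load for the von Mises criterion, and in three dimensions by families of loads for anisotropic yield surfaces with edges. The upper bound rests on a density estimate for the plastic strain with an optimal threshold exponent.

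*Key words and phrases.* Perfect plasticity, visco-plastic regularization, convergence rate, lower bound, bounded deformation.

## 1. Introduction

Perfect plasticity has been studied through regularized problems since the existence theorems of Johnson [9] and Suquet [15]. Its plastic strain is only a measure, and the corresponding variational theory is due to Dal Maso, DeSimone and Mora [6]. Convergence under vanishing hardening or viscosity is treated in [3, 10], and Repin [12] combines regularization with finite elements.

For the time-incremental problem, Hintermüller and Rösel [8] penalize both the yield condition and the equilibrium equation with a parameter $\mu$. For safe loads in $L^N$ they prove that the stresses converge strongly, but they give no rate. The standard argument gives the order $\mu^{-1/2}$ if the plastic strain is square integrable, a hypothesis that rules out slip surfaces.

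A rate that depends only on the data requires control of strain concentration. Interior $H^1$-estimates for the stress [2, 4] need smoother loads and restrictions on the yield surface. The closest earlier result is that of Bulíček and Frehse [5]. For the von Mises criterion they obtain, up to the boundary, improved integrability of the displacement and Morrey-type estimates for the plastic strain. To our knowledge, the best exponents were not known, either in such estimates for general yield sets or in the convergence of the regularization.

We find both for a body that is clamped on its whole boundary, at any fixed step of the incremental scheme started from zero. For loads in $L^q$, $N\le q\le\infty$, put

$$
\alpha:=1-\frac{N-1}{q},\qquad \theta:=\frac{\alpha}{2(\alpha+N-1)}. \tag{1.1}
$$

The stress error is $O(\mu^{-\theta'})$ for every $\theta'<\theta$, and no estimate with $\theta'>\theta$ holds in the same generality. The extreme values of $\theta$ are as follows.

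| | $q=N$, as in [8] | $q=\infty$ |
|---|---|---|
| $N=2$ | $1/6$ | $1/4$ |
| $N=3$ | $1/14$ | $1/6$ |

The planar lower bound uses the von Mises criterion, for which the Newton solver of [8] is designed. It holds for one fixed load along a sequence of parameters. In three dimensions the yield set depends on $\theta'$, and the load depends on $\mu$ within a family on which the upper bound is uniform.

The paper is organized as follows. Section 2 states the problems and collects tools. Section 3 shows that the plastic strain has mass $O(r^\beta)$ on balls of radius $r$, for every $\beta<1$. The convergence rate is derived in Section 4. Section 5 contains the lower bounds and the questions that remain open.

## 2. The time-incremental problem

### 2.1. Problem statement

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded $C^2$-domain. We denote by $\mathbb M$ the symmetric matrices with the Frobenius norm, and by $\mathbb M_0$ those with zero trace. The elasticity tensor $\mathbb C$ is constant, symmetric and positive definite, and it leaves $\mathbb M_0$ invariant. We write $\|\cdot\|_s$ for the $L^s$-norm, $s'$ for the conjugate exponent, and

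$$
\|\sigma\|_*^2:=(\mathbb C^{-1}\sigma,\sigma),\qquad \Sigma:=\{\sigma\in L^2(\Omega;\mathbb M):\operatorname{Div}\sigma\in L^N(\Omega;\mathbb R^N)\}.
$$

Let $\mathbb K_0$ be a compact convex neighborhood of the origin in $\mathbb M_0$, let $H$ be its support function, and put $\mathbb K:=\mathbb K_0+\mathbb RI$. For a measure $p$, the symbol $H(p)$ denotes the measure $H(p/|p|)|p|$.

All fields are extended by zero. The set $W_{\rm ad}$ consists of the triples

$$
[v,e,p]\in BD(\mathbb R^N)\times L^2(\mathbb R^N;\mathbb M)\times M(\mathbb R^N;\mathbb M_0)
$$

that vanish outside $\overline\Omega$ and satisfy $\varepsilon(v)=e+p$ in $\mathbb R^N$. This includes the relaxed Dirichlet condition on $\partial\Omega$.

**Assumption 2.1 (Safe family).** The loads belong to a set $\mathcal F$ with the following properties.

1. $\mathcal F$ is bounded in $L^q(\Omega;\mathbb R^N)$, where $N\le q\le\infty$, and $\{|f|^N:f\in\mathcal F\}$ is equi-integrable.
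2. There is $\rho>0$ such that each $f\in\mathcal F$ equals $-\operatorname{Div}\hat\sigma$ for some $\hat\sigma$ with $\|\hat\sigma\|_2\le1/\rho$ and $\hat\sigma+\xi\in\mathbb K$ a.e. for all $\xi\in\mathbb M$ with $|\xi|\le\rho$.

A load $f$ is called *safe* if $\{f\}$ is a safe family. In that case the loading path $t\mapsto tf$, $0\le t\le1$, satisfies the safe-load condition of [8].

Start from $u^0=0$ and $\sigma^0=0$. At step $n$, with load $f=f^n\in\mathcal F$, the increments solve the following problem.

**Problem (P).** Minimize over $W_{\rm ad}$

$$
J(v,e,p):=\tfrac12(\mathbb Ce,e)+(\sigma^{n-1},e)+\int H(p)-\langle f,v\rangle .
$$

One then sets $u^n=u^{n-1}+v$ and $\sigma^n=\sigma^{n-1}+\mathbb Ce$.

**Problem (D).** Minimize $\frac12\|\sigma-\sigma^{n-1}\|_*^2$ over all $\sigma\in\Sigma$ with $-\operatorname{Div}\sigma=f$ and $\sigma\in\mathbb K$ a.e.

By [8, Theorems 3.4 and 4.1, and (4.10)], (P) has a solution, $\bar\sigma:=\sigma^n$ is the unique solution of (D), and $\min(\mathrm P)=-\min(\mathrm D)$.

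In Sections 2–4, constants depend only on $\Omega,\mathbb C,\mathbb K_0,\mathcal F,n$ and the exponents involved. On $W_{\rm ad}$, the safe-load condition implies [6, Section 3]

$$
\langle f,v\rangle\le(\hat\sigma,e)+\int H(p)-\rho|p|(\overline\Omega).
$$

Since $\min(\mathrm P)\le0$, induction on $n$ shows that every solution satisfies

$$
\|e\|_2+|p|(\overline\Omega)+\|v\|_{N'}+\|\sigma^n\|_2+\|u^n\|_{N'}\le C. \tag{2.1}
$$

### 2.2. The regularized problem

Up to an additive constant, the scheme of [8, Section 5.1] reads as follows.

**Problem (D$_\mu$).** Minimize over $\Sigma$

$$
J_\mu^*(\sigma):=\tfrac12\|\sigma-\sigma^{n-1}\|_*^2-\langle\operatorname{Div}\sigma+f,u^{n-1}\rangle+\tfrac{\mu^{N-1}}N\|\operatorname{Div}\sigma+f\|_N^N+\tfrac\mu2\|\operatorname{dist}(\sigma,\mathbb K)\|_2^2 .
$$

Its unique solution is denoted by $\sigma_\mu$.

**Lemma 2.2.** *If $[v,e,p]\in W_{\rm ad}$ and $p\in L^2$, then*

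$$
\begin{aligned}
\tfrac12\|\sigma_\mu-\bar\sigma\|_*^2&\le\min(\mathrm D)-\min(\mathrm D_\mu)\\
&\le J(v,e,p)-\min(\mathrm P)+\tfrac1{2\mu}\|p\|_2^2+\tfrac1{\mu N'}\|u^{n-1}+v\|_{N'}^{N'} .
\end{aligned}
$$

*Proof.* The first inequality follows from strong convexity and $J^*_\mu(\bar\sigma)=\min(\mathrm D)$. By Korn's inequality, $v\in H_0^1(\Omega)$. For $\sigma\in\Sigma$ we may therefore write

$$
J(v,e,p)=\tfrac12(\mathbb Ce,e)+(\sigma^{n-1}-\sigma,e)+\int(H(p)-\sigma:p)-\langle\operatorname{Div}\sigma+f,v\rangle .
$$

Now $H(p)-\sigma:p\ge-\operatorname{dist}(\sigma,\mathbb K)|p|$. Three applications of Young's inequality give

$$
J(v,e,p)+\tfrac1{2\mu}\|p\|_2^2+\tfrac1{\mu N'}\|u^{n-1}+v\|_{N'}^{N'}\ge-J^*_\mu(\sigma).
$$

Take $\sigma=\sigma_\mu$. ∎

### 2.3. Functional analytic tools

We use three standard facts. For the first two see [16, Chapter II], and for the third see [7, Section III.3].

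**(F1)** If $U$ is a ball, or a spherical shell of fixed shape, of radius $R$, then $\|w-a\|_{L^1(U)}\le CR|\varepsilon(w)|(U)$ for some rigid motion $a$. One may take $a=0$ if $w$ vanishes on a ball in $U$ of radius comparable to $R$.

**(F2)** If $w\in BD(\mathbb R^N)$ has compact support and $S$ is a slab of thickness $r$, then the embedding and trace theorems give

$$
\|w\|_{N'}+r^{-1}\|w\|_{L^1(S)}\le C|\varepsilon(w)|(\mathbb R^N).
$$

**(F3)** On a bounded Lipschitz domain $U$, the divergence has a linear right inverse $\mathcal B$ that maps $L^s(U)$-functions of mean zero to $W_0^{1,s}(U)$, with $\|\nabla\mathcal Bg\|_s\le C\|g\|_s$, for all $1<s<\infty$. If $U$ is star-shaped with respect to a ball of radius comparable to $\operatorname{diam}U$, then $C$ is independent of $U$.

The next lemma is a standard type of potential estimate; compare [1].

**Lemma 2.3.** *Let $0\le\beta<1$, $1<s<\infty$ and $\gamma:=1-(N-\beta)/s'>0$. Suppose that $w\in BD(\mathbb R^N)$ has compact support and that $|\varepsilon(w)|(B_r(x))\le M\min(1,r^\beta)$ for all balls. Then*

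$$
\|w(\cdot+y)-w\|_s\le CM|y|^\gamma\qquad\text{for all }y\in\mathbb R^N .
$$

*Proof.* Since $\Delta w=2\operatorname{Div}\varepsilon(w)-\nabla\operatorname{tr}\varepsilon(w)$, we have $w=G*\varepsilon(w)$, where $G$ is homogeneous of degree $1-N$ and smooth away from zero. Split $G$ smoothly into pieces $G_t$ supported where $|x|\sim t$, with $t\in2^{\mathbb Z}$. Then $w_t:=G_t*\varepsilon(w)$ satisfies $\|w_t\|_1\le CMt$ and $\|w_t\|_\infty\le CMt^{1-N+\beta}$. Hence $\|w_t\|_s\le CMt^\gamma$, and likewise $\|\nabla w_t\|_s\le CMt^{\gamma-1}$. It remains to sum $CMt^{\gamma-1}\min(t,|y|)$ over $t$. ∎

Fix a standard mollifier $\kappa\ge0$ that is supported in $\overline B_1$ and positive on $\overline B_{1/2}$. For a unit vector $\nu$, put

$$
\kappa_h^\nu(x):=h^{-N}\kappa(x/h-2\nu).
$$

Locally, $\partial\Omega$ is a graph of small slope. Hence there is $R_0\in(0,1]$ such that, for $y\in\partial\Omega$ with inner normal $\nu$ and $0<h\le R\le R_0$:

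- $\Omega\cap B_{6R}(y)$ is star-shaped with respect to $B_R(y+3R\nu)$;
- $B_R(y-3R\nu)$ does not meet $\Omega$;
- $(\overline\Omega\cap B_{6R}(y))+\operatorname{supp}\kappa_h^\nu\subset\Omega$.

## 3. A density estimate for the plastic strain

Let $[v,e,p]$ solve (P), and define

$$
m(r):=\sup_x\Big(|p|(B_r(x))+\int_{B_r(x)}|e|\Big),\qquad \omega(r):=\sup_{f\in\mathcal F}\sup_x\|f\|_{L^N(B_{6r}(x))}.
$$

A covering argument gives $m(2r)\le Cm(r)$, and Assumption 2.1 gives $\omega(r)\to0$ as $r\to0$. By (2.1),

$$
\int_{B_r(x)}|e|\le Cr^{N/2}\le Cr\qquad(r\le1). \tag{3.1}
$$

We first compare $v$ with an average of its translates. This shows that on a small ball the flow rule nearly holds with a *constant* stress. Comparison with translates is a known source of rigidity in other variational problems; see, e.g., [14].

**Lemma 3.1.** *Let $0<\gamma<1$, $x_0\in\mathbb R^N$ and $0<10h\le R\le R_0$. There is $\xi\in\mathbb K_0$ such that*

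$$
(H(p)-\xi:p)(B_{h/4}(x_0))\le CX,\qquad X:=\big((h/R)^\gamma+\omega(R)\big)m(R)+R .
$$

*Proof.* If $B_{3R}(x_0)$ contains a point $y\in\partial\Omega$, take $U=B_{6R}(y)$, the inner normal $\nu$ at $y$, and $a=0$. If $B_{3R}(x_0)\subset\Omega$, take $U=B_{3R}(x_0)$, any $\nu$, and $a$ from (F1). In the remaining case $p$ vanishes on $B_{3R}(x_0)$ and there is nothing to prove.

Multiply $v-a$ by a cut-off function that is supported in $B_{3R}(x_0)$ and equals one on $B_{2R}(x_0)$. By (F1), the product $\tilde v$ satisfies $|\varepsilon(\tilde v)|(\mathbb R^N)\le Cm(R)$.

Let $\phi\in C_c^\infty(B_R(x_0);[0,1])$ equal one on $B_{R/2}(x_0)$, with $|\nabla\phi|\le C/R$. Write $\kappa_h=\kappa^\nu_h$ and $w_0:=\phi(\kappa_h*\tilde v-\tilde v)$. Then $w_0$ vanishes outside $\overline\Omega\cap U$, and

$$
p+\varepsilon(w_0)=(1-\phi)p+\phi\,\kappa_h*p+g,\qquad g:=\phi(\kappa_h*e-e)+\nabla\phi\odot(\kappa_h*\tilde v-\tilde v).
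$$

Choose $s\in(1,N')$ with $1-N/s'=\gamma$. Hölder's inequality and Lemma 2.3 with $\beta=0$ give

$$
R^{N/s'}\|g\|_s\le C\big(R+(h/R)^\gamma m(R)\big). \tag{3.2}
$$

The function $\operatorname{tr}g=\operatorname{div}w_0$ has mean zero. Put $b:=\mathcal B\operatorname{tr}g$ on $\Omega\cap U$. By (F3), $\|g\|_1+\|\nabla b\|_1$ also obeys the bound (3.2). The field $w:=w_0-b$ is divergence-free, and (F2) gives $\|w\|_{N'}\le C(m(R)+R)$. Hence $|\langle f,w\rangle|\le CX$.

Comparing the solution with $[v+w,e,p+\varepsilon(w)]\in W_{\rm ad}$, we obtain

$$
\int\phi H(p)\le\int\phi H(\kappa_h*p)+CX .
$$

Moreover, $\int\phi\,\kappa_h*H(p)\le\int\phi H(p)+C(h/R)m(R)$. Therefore

$$
\int\phi\,\big(\kappa_h*H(p)-H(\kappa_h*p)\big)\,dx\le CX .
$$

The integrand is nonnegative by Jensen's inequality. It is thus at most $CXh^{-N}$ at some point $x_1\in B_{h/4}(x_0+2h\nu)$, and $\phi(x_1)=1$. Choose $\xi\in\mathbb K_0$ with $\xi:(\kappa_h*p)(x_1)=H((\kappa_h*p)(x_1))$. Then

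$$
\big(\kappa_h*(H(p)-\xi:p)\big)(x_1)\le CXh^{-N}.
$$

The measure $H(p)-\xi:p$ is nonnegative, and $\kappa_h(x_1-\cdot)\ge ch^{-N}$ on $B_{h/4}(x_0)$. This proves the claim. ∎

A constant stress has a kernel once a suitable pressure is subtracted. It can then be cut off in one direction at no cost.

**Lemma 3.2.** *For $\xi\in\mathbb K_0$, $x_0\in\mathbb R^N$ and $0<20r\le h\le1$,*

$$
|p|(B_r(x_0))\le C\Big((H(p)-\xi:p)(B_{h/4}(x_0))+\frac rh\,m(h)+h\Big).
$$

*Proof.* Choose orthonormal coordinates $(x',x_N)$ centered at $x_0$ such that the last basis vector is an eigenvector of $\xi$, with eigenvalue $\lambda$. The matrix $\tau:=\xi-\lambda I$ annihilates this vector, and $\tau:p=\xi:p$.

Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put $\psi(x):=\chi(|x_N|/r)\chi(20|x'|/h)$. Then $\psi=1$ on $B_r$, its support lies in $B_{h/4}\cap\{|x_N|\le2r\}$, and $|\tau\nabla\psi|\le C/h$. Take $a$ from (F1) on $B_h$ and apply (F2) to a cut-off of $v-a$. This gives

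$$
\int\psi\,\tau:\varepsilon(v)=-\int(v-a)\cdot\tau\nabla\psi\le C\frac rh\,m(h).
$$

The claim now follows from (3.1) and

$$
c|p|(B_r)\le\int\psi H(p)=\int\psi\,(H(p)-\xi:p)+\int\psi\,\tau:(\varepsilon(v)-e).\qquad∎
$$

**Theorem 3.3.** *Under Assumption 2.1, for every $\beta\in(0,1)$, every solution of (P) satisfies*

$$
|p|(B_r(x))+\int_{B_r(x)}|e|\le Cr^\beta\qquad\text{for all }x\in\mathbb R^N,\ r>0 .
$$

*Moreover, $v\in L^s$ for all $s<\infty$ if $N=2$, and for all $s<2$ if $N=3$.*

*Proof.* Fix $\gamma\in(\beta,1)$. Apply the two lemmas and (3.1) with $h=Ar$ and $R=ABr\le R_0$, where $A\ge20$ and $B\ge10$. For $M(r):=r^{-\beta}m(r)$ we obtain

$$
M(r)\le C_1A^{\beta-1}M(Ar)+C_1(AB)^\beta\big(B^{-\gamma}+\omega(ABr)\big)M(ABr)+C_1ABr^{1-\beta},
$$

with $C_1$ independent of $A$ and $B$. Choose first $A$, then $B$, and then $r_1\le R_0/(AB)$, so that both coefficients of $M$ are at most $1/4$ for $r\le r_1$. For $r\ge r_1$, $M(r)$ is bounded by (2.1). Thus, for every $t>0$, the finite number $M_t:=\sup_{r\ge t}M(r)$ satisfies $M_t\le\frac12M_t+C$. This proves the estimate.

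For the last assertion, let $s'>N-1$ and apply Lemma 2.3 with $\beta$ close to one and $|y|>\operatorname{diam}\Omega$. ∎

## 4. Convergence rates

We construct a competitor for Lemma 2.2 by inward mollification and a correction of the divergence. Qualitative versions of this construction appear in [11, 16]. The same competitor yields fractional differentiability of the stress, in the spirit of [13].

Choose $\phi_0,\dots,\phi_l\in C_c^\infty(\mathbb R^N;[0,1])$ with sum one near $\overline\Omega$. We require $\operatorname{supp}\phi_0\subset\Omega$ and, for $i\ge1$, $\operatorname{supp}\phi_i\subset B_{R_0}(y_i)$ with $y_i\in\partial\Omega$. Let $\nu_i$ be the inner normal at $y_i$, and let $\nu_0$ be any unit vector. Put

$$
S_hw:=\sum_i\kappa_h^{\nu_i}*(\phi_iw),\qquad V_h:=h^{-N}\iint_{|y-y'|<h/4}|e(y)-e(y')|^2\,dy\,dy' .
$$

For small $h$, $S_h$ maps measures supported in $\overline\Omega$ to $C_c^\infty(\Omega)$.

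**Lemma 4.1.** *Let $0<a<\alpha/2$ and $0<\beta<1$. For small $h$ there is $[v_h,e_h,p_h]\in W_{\rm ad}$ with $\|v_h\|_{N'}\le C$, $\|p_h\|_2^2\le Ch^{\beta-N}$ and*

$$
J(v_h,e_h,p_h)-\min(\mathrm P)+cV_h\le Ch^{2a}+(\sigma^{n-1},S_he-e). \tag{4.1}
$$

*Proof.* *Step 1 (plastic strain).* We have

$$
\varepsilon(S_hv)=S_he+S_hp+g_h,\qquad g_h:=\sum_i\kappa_h^{\nu_i}*(\nabla\phi_i\odot v).
$$

Since $\sum_i\nabla\phi_i\odot v=0$, the field $g_h$ has mean zero. For the same reason, Lemma 2.3 with $\beta=0$ gives $\|g_h\|_s\le Ch^{2a}$, where $1-N/s'=2a$. Young's convolution inequality and $v\in L^{N'}$ give $\|g_h\|_2^2\le Ch^{2-N}$. With $b_h:=\mathcal B\operatorname{tr}g_h$ on $\Omega$, define

$$
v_h:=S_hv-b_h,\qquad e_h:=S_he,\qquad p_h:=S_hp+g_h-\varepsilon(b_h).
$$

This triple lies in $W_{\rm ad}$. By (F3), $\|b_h\|_{N'}+\|\nabla b_h\|_1\le Ch^{2a}$. Hence $\|v_h\|_{N'}\le C$ and, by Jensen's inequality,

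$$
\int H(p_h)\le\int H(p)+Ch^{2a}.
$$

Theorem 3.3 yields $\|S_hp\|_2^2\le\|S_hp\|_1\|S_hp\|_\infty\le Ch^{\beta-N}$. Together with (F3) in $L^2$, this proves the bound on $\|p_h\|_2$.

*Step 2 (load).* Since $2a<\alpha$, there is $\beta_1\in(0,1)$ with $s_1':=(N-\beta_1)/(1-2a)\le q$. The fields $\phi_iv$ satisfy the hypothesis of Lemma 2.3 with exponent $\beta_1$, by Theorem 3.3 and $\|v\|_{L^1(B_r)}\le Cr$. Thus $\|S_hv-v\|_{s_1}\le Ch^{2a}$, and $|\langle f,v_h-v\rangle|\le Ch^{2a}$.

*Step 3 (elastic energy).* The operator $S_h$ has the kernel $K_h(x,y)=\sum_i\kappa^{\nu_i}_h(x-y)\phi_i(y)$. Near $\overline\Omega$ it satisfies $\int K_h\,dx=1$ and $\int K_h\,dy=1+O(h)$. Put $Q(\xi):=\mathbb C\xi:\xi$ and

$$
W(y):=\int K_h(x,y)\,Q(e(y)-e_h(x))\,dx .
$$

Expanding the square gives $\int W=\int Q(e)-\int Q(e_h)+O(h)$.

Suppose that $y\in\Omega$ and $|y-y'|<h/4$. For small $h$ there is $i$ with $\phi_i(y),\phi_i(y')\ge c$. Then $K_h(\cdot,y)$ and $K_h(\cdot,y')$ are both at least $ch^{-N}$ on $B_{h/4}(y+2h\nu_i)$. Hence $|e(y)-e(y')|^2\le C(W(y)+W(y'))$, and so $V_h\le C\int W$. Adding the estimates of the three steps proves (4.1). ∎

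**Theorem 4.2 (Upper bound).** *Let Assumption 2.1 hold, fix the step $n$, and let $0<\theta'<\theta$, with $\theta$ from (1.1). Then, for all $\mu\ge1$ and all $f^1,\dots,f^n\in\mathcal F$,*

$$
\|\sigma_\mu-\bar\sigma\|_2+\|\operatorname{Div}(\sigma_\mu-\bar\sigma)\|_N\le C\mu^{-\theta'},\qquad 0\le\min(\mathrm D)-\min(\mathrm D_\mu)\le C\mu^{-2\theta'} .
$$

*Proof.* We first show by induction on $n$ that $e$ and $\sigma^n$ are bounded in $H^a(\mathbb R^N)$ for every $a<\alpha/2$. Assume this for $\sigma^{n-1}$; it is trivial for $\sigma^0=0$. Since $|\widehat{\kappa_h^\nu}(\xi)-1|\le C\min(1,h|\xi|)$, we have

$$
|(\sigma^{n-1},S_he-e)|\le Ch^{a+t}\|\sigma^{n-1}\|_{H^a}\|e\|_{H^t}\qquad(0\le t\le a). \tag{4.2}
$$

If $e$ is bounded in $H^t$, then (4.1) and (4.2) give $V_h\le Ch^{a+t}$. Summation over dyadic $h$ bounds the Slobodeckij norm of $e$ of every order below $(a+t)/2$. Starting from $t=0$, finitely many repetitions reach any order below $a$. As $a<\alpha/2$ is arbitrary, the induction is complete.

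We may now take $t=a$ in (4.2). Lemmas 2.2 and 4.1 give

$$
\tfrac12\|\sigma_\mu-\bar\sigma\|_*^2\le\min(\mathrm D)-\min(\mathrm D_\mu)\le C\big(h^{2a}+\mu^{-1}h^{\beta-N}\big).
$$

Choose $h=c\mu^{-1/(\alpha+N-1)}$, with $2a$ close to $\alpha$ and $\beta$ close to one. The right-hand side is then at most $C\mu^{-2\theta'}$.

Finally, $J_\mu^*(\sigma_\mu)\le\min(\mathrm D)\le C$ implies $\|\operatorname{Div}\sigma_\mu+f\|_N\le C\mu^{-1/N'}$, and $1/N'>\theta$. ∎

## 5. Lower bounds

### 5.1. Comparison of two loads

From now on $n=1$ and $\mathbb C$ is the identity. We indicate the dependence on the load and write

$$
\mathcal E_\mu(f):=\|\sigma_\mu(f)-\bar\sigma(f)\|_2 .
$$

If $f=-\operatorname{Div}\sigma$ with $\sigma\in W^{1,N}(\Omega)\cap C(\overline\Omega)$, then Green's formula gives

$$
J(v,e,p)=\tfrac12\|e-\sigma\|_2^2-\tfrac12\|\sigma\|_2^2+\int(H(p)-\sigma:p). \tag{5.1}
$$

In particular, a triple $[v,\sigma,p]\in W_{\rm ad}$ with $\sigma\in\mathbb K$ and $H(p)=\sigma:p$ solves (P).

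Both examples use two loads that have distant exact stresses but nearby regularized stresses. This is the two-point argument familiar from statistics [17].

**Lemma 5.1.** *If $\zeta\in\Sigma$ and the loads $f$ and $f'=f-\operatorname{Div}\zeta$ are safe, then*

$$
\mathcal E_\mu(f)+\mathcal E_\mu(f')\ge\|\bar\sigma(f')-\bar\sigma(f)\|_2-\sqrt{1+\mu}\,\|\zeta\|_2 .
$$

*Proof.* Put $Y:=\sigma_\mu(f')-\sigma_\mu(f)$. Let $Z$ be the corresponding difference of $\sigma_\mu-\pi_{\mathbb K}\sigma_\mu$, where $\pi_{\mathbb K}$ is the projection onto $\mathbb K$. Firm nonexpansiveness gives $(Y,Z)\ge\|Z\|_2^2$.

Subtract the two Euler equations and test with $Y-\zeta$. Its divergence is the difference of the two equilibrium residuals, so the equilibrium penalty contributes a nonnegative term. Hence

$$
\|Y\|_2^2+\mu\|Z\|_2^2\le(Y,\zeta)+\mu(Z,\zeta).
$$

The Cauchy–Schwarz inequality yields $\|Y\|_2\le\sqrt{1+\mu}\,\|\zeta\|_2$, and the triangle inequality completes the proof. ∎

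### 5.2. The von Mises criterion in the plane

On a circular yield surface, a change of size $\eta$ in one stress component can allow a change of size $\sqrt\eta$ in the other. We trigger such changes by loads on very thin rings.

**Theorem 5.2.** *Let $\Omega=\{x\in\mathbb R^2:0<\log|x|<5\}$, $\mathbb K_0=\{\xi\in\mathbb M_0:|\xi|\le\sqrt2\}$ and $2\le q\le\infty$. For every positive function $\psi$ with $\psi(\mu)\to0$ as $\mu\to\infty$, there is a safe load $f\in L^q$ such that*

$$
\limsup_{\mu\to\infty}\frac{\mathcal E_\mu(f)}{\psi(\mu)\,\mu^{-\theta}}=\infty .
$$

*Proof.* *Step 1 (rotationally symmetric solutions).* Let $t=\log|x|$, denote $t$-derivatives by dots, and let $\mathbf e_r,\mathbf e_\varphi$ be the polar frame. Put

$$
E_1:=\mathbf e_r\otimes\mathbf e_r-\mathbf e_\varphi\otimes\mathbf e_\varphi,\qquad E_2:=2\,\mathbf e_r\odot\mathbf e_\varphi .
$$

Then $dE_1+\tau E_2\in\mathbb K_0$ if and only if $d^2+\tau^2\le1$. For $v=a(t)x+b(t)x^\perp$ we have

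$$
\varepsilon(v)=(a+\tfrac12\dot a)I+\tfrac12\dot aE_1+\tfrac12\dot bE_2 .
$$

Suppose that $d,\tau\in W^{1,q}(0,5)$ satisfy $d^2+\tau^2\le1$. Let $\lambda\ge0$ be a function or a measure concentrated on $\{d^2+\tau^2=1\}$ such that

$$
F:=(2+\lambda)d\in W^{1,q}(0,5),\qquad\int_{[0,5]}(1+\lambda)d=\int_{[0,5]}(1+\lambda)\tau=0. \tag{5.2}
$$

Then $\dot a=2(1+\lambda)d$ and $\dot b=2(1+\lambda)\tau$ define functions $a,b$ that vanish outside $[0,5]$. Set

$$
\sigma:=(a+F-d)I+dE_1+\tau E_2,\qquad p:=\lambda(dE_1+\tau E_2).
$$

By (5.1), $[v,\sigma,p]$ solves (P) for the load

$$
f=-\operatorname{Div}\sigma=-\mathrm e^{-t}\big((\dot F+2F)\mathbf e_r+(\dot\tau+2\tau)\mathbf e_\varphi\big)\in L^q. \tag{5.3}
$$

Note that $\mathrm e^{-2t}E_2$ is divergence-free.

*Step 2 (the load).* Let $\ell_1=1/20$ and $0<\ell_{j+1}\le\ell_j^5$; the sequence is fixed in Step 4. Put $\eta_j:=2^{-j}\ell_{j+1}^\alpha$. Since $\alpha\ge1/2$, we have $\sqrt{\eta_j}\le\ell_j$. Choose a nonzero $\phi\in C_c^\infty(1,2)$ with $|\phi|\le1$ and $\int\phi=0$. Then

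$$
F(t):=\sum_j\sqrt{\eta_j}\,\phi(t/\ell_j)
$$

is Lipschitz continuous.

Let $w$ be the continuous function on $[0,3\ell_1]$ that equals $\eta_j$ on $[4\ell_{j+1},3\ell_j]$ and is affine on $[3\ell_{j+1},4\ell_{j+1}]$, for every $j$. The $L^q$-norm of $\dot w$ on the latter interval is at most $2^{-j}$, so $w\in W^{1,q}$. Define $d:=F/2$ and the continuous function

$$
\tau:=\sqrt{1-F^2/9}-w\,\mathrm e^{-2t}\ \text{ on }[0,3\ell_1],\qquad \tau\text{ affine on }[3\ell_1,1],\qquad\tau:=-\tfrac12\ \text{ on }[1,5].
$$

On $[\ell_i,2\ell_i]$ we have $\mathrm e^{2t}\le2$ and

$$
\tfrac14F^2+\big(\sqrt{1-F^2/9}-y\big)^2\le1+\tfrac5{36}\eta_i-y\le1\qquad\text{for }\eta_i/4\le y\le\eta_i. \tag{5.4}
$$

Outside these intervals $d=0$, so $d^2+\tau^2\le1$ everywhere. Moreover, $d(0)=0$, $\tau(0)=1$ and $-5/2\le\int\tau\le-1$. Step 1 therefore applies with $\lambda$ a point mass of size $-\int\tau$ at $t=0$. This defines $f$, and the solution slips along the inner circle.

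*Step 3 (comparison loads).* For $j\ge2$, let $\chi_j$ increase smoothly from zero on $[0,4\ell_{j+1}]$ to one on $[5\ell_{j+1},5]$. Put

$$
\tau_j:=\tau+\chi_j\eta_j\mathrm e^{-2t},\qquad\lambda_j:=1_{[\ell_j,2\ell_j]}+\Lambda_j1_{(2\ell_j,3\ell_j]},\qquad d_j:=\frac F{2+\lambda_j}.
$$

Here $\Lambda_j$ is determined by $\int(1+\lambda_j)\tau_j=0$, which gives $0<\Lambda_j<3/\ell_j$. The other conditions in (5.2) hold because $\lambda_j$ is constant on the support of each summand of $F$.

On $[\ell_j,3\ell_j]$ we have $d_j^2+\tau_j^2=1$. On $[\ell_i,2\ell_i]$ with $i<j$, admissibility follows from (5.4) and $\eta_j\le\eta_i/2$. For $i>j$ nothing has changed. Elsewhere $d_j=0$ and $-1/2\le\tau_j\le1$, because $w\ge\chi_j\eta_j$ and $\tau_j$ decreases on $[3\ell_1,5]$.

Step 1 thus gives a load $f_j$ and a solution for it. By (5.3),

$$
f_j=f-\operatorname{Div}\zeta_j,\qquad\zeta_j:=(\chi_j-1)\eta_j\mathrm e^{-2t}E_2 .
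$$

Both $f$ and $f_j$ are safe. Indeed, the $E_2$-component of their stresses is at least $1/2$ where $F\ne0$ and at least $-1/2$ elsewhere. Subtracting $\frac14\mathrm e^{-2t}E_2$ therefore moves these stresses uniformly into the interior of $\mathbb K$.

*Step 4 (conclusion).* On $[\ell_j,2\ell_j]$ we have $d-d_j=F/6$. The solution for $f_j$ has $\|p\|_2^2\le C/\ell_j$ and $\|v\|_\infty\le C$, so it can be inserted in Lemma 2.2. Thus

$$
\|\bar\sigma(f_j)-\bar\sigma(f)\|_2^2\ge c\eta_j\ell_j,\qquad\|\zeta_j\|_2^2\le C\eta_j^2\ell_{j+1},\qquad\mathcal E_\mu(f_j)^2\le\frac C{\mu\ell_j}.
$$

Choose $\mu_j:=\ell_j^2/(\eta_j\ell_{j+1})=2^j\ell_j^2\ell_{j+1}^{-1-\alpha}$. Then $(1+\mu_j)\|\zeta_j\|_2^2$ and $\mathcal E_{\mu_j}(f_j)^2$ are both at most $C\eta_j\ell_j^2$. Since $2\theta(1+\alpha)=\alpha$, Lemma 5.1 gives, for large $j$,

$$
\mathcal E_{\mu_j}(f)\ge c\sqrt{\eta_j\ell_j}=c\,c_j\,\mu_j^{-\theta},\qquad c_j:=(2^j\ell_j^2)^\theta(2^{-j}\ell_j)^{1/2}.
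$$

The number $c_j$ does not depend on $\ell_{j+1}$. We may therefore choose $\ell_{j+1}$ recursively so small that $\psi(\mu_j)\le c_j/j$. ∎

### 5.3. Concentration near a line in three dimensions

At an edge of the yield surface, the plastic strain can vary in a cone. We use this freedom to concentrate it near a line. The line is surrounded by a shell in which additional plastic flow forces a change of the stress.

**Theorem 5.3.** *Let $\Omega=B_{18}\subset\mathbb R^3$, $3\le q\le\infty$ and $\theta'>\theta$. There are a compact convex neighborhood $\mathbb K_0$ of the origin in $\mathbb M_0$ and a family $\mathcal F$ satisfying Assumption 2.1 such that*

$$
\sup_{f\in\mathcal F}\mathcal E_\mu(f)\ge\mu^{-\theta'}\qquad\text{for all sufficiently large }\mu .
$$

*Proof.* Fix an integer $k\ge4$ and put $\delta:=\alpha/(4k-8)$. Constants may depend on $k$, but not on the parameter $t$ introduced below. Cut-off functions are smooth and take values in $[0,1]$.

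*Step 1 (a concentrating field).* The matrices

$$
E:=\mathbf e_2\odot(\mathbf e_1+\mathbf e_3),\qquad T:=6^{-1/2}\operatorname{diag}(-1,-1,2)
$$

are orthonormal in $\mathbb M_0$. Write $\operatorname{dev}\xi=\xi_EE+\xi_TT+\xi^\perp$ for the orthogonal decomposition. For $\nabla^\perp\Psi:=(\partial_2\Psi,-\partial_1\Psi,0)$, the strain $\varepsilon(\nabla^\perp\Psi)$ has zero trace and zero $T$-component. Its $E$-component is

$$
\mathcal L\Psi:=\tfrac12(\partial_2^2-\partial_1^2-\partial_1\partial_3)\Psi .
$$

With $\Psi_*:=-\frac12(x_1+x_3)^2$ and $\varrho:=((x_1-2x_3)^2+x_2^2)^{1/2}$, one computes

$$
\varepsilon(\nabla^\perp\Psi_*)=E,\qquad\mathcal L\varrho^\delta=\tfrac12\delta^2\varrho^{\delta-2}.
$$

Let $\Phi$ be smooth and convex, with $\Phi=0$ on $[-5,5]$ and $\Phi''=2$ outside $[-6,6]$. Let $\chi_0\in C_c^\infty(\Omega)$ equal one on $B_{17}$, and put

$$
u_0:=\nabla^\perp\big(\chi_0\,(\Psi_*+\Phi(x_2)-\Phi(x_1)-\Phi(x_1+x_3))\big).
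$$

In $B_{17}$ we have $\varepsilon(u_0)=E+P$, where

$$
P_E=\tfrac12\big(\Phi''(x_2)+\Phi''(x_1)+2\Phi''(x_1+x_3)\big),\qquad|P|\le CP_E .
$$

Thus $P=0$ in $B_3$ and $P_E\ge1$ in $B_{17}\setminus B_{15}$.

Next take cut-offs $\chi_1\in C_c^\infty(B_1)$ and $\chi_2\in C_c^\infty(B_{16})$, equal to one on $B_{1/2}$ and $B_{15}$, respectively. Put

$$
z:=c_1\nabla^\perp(\chi_1^2\varrho^\delta+A\chi_2\Psi_*)\in W_0^{1,1}(\Omega).
$$

For $A$ large, Young's inequality gives in $B_{15}$

$$
c_1^{-1}\varepsilon(z)_E\ge\tfrac12\delta^2\chi_1^2\varrho^{\delta-2}-C\chi_1\varrho^{\delta-1}-C+A\ge\tfrac14\delta^2\chi_1^2\varrho^{\delta-2}+1. \tag{5.5}
$$

There we also have $|\varepsilon(z)|\le C(\chi_1^2\varrho^{\delta-2}+1)$. Choose $c_1>0$ so small that $|\varepsilon(z)|\le1/2$ outside $B_1$. For a sufficiently large $L\ge1$, the convex cone

$$
\mathcal C:=\{\xi\in\mathbb M_0:\xi_T=0,\ |\xi^\perp|\le L\xi_E\}
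$$

then satisfies

$$
\varepsilon(z)\in\mathcal C\ \text{ in }B_{15},\qquad P\in\mathcal C\ \text{ and }\ P+\varepsilon(z)\in\mathcal C\ \text{ in }B_{17}. \tag{5.6}
$$

*Step 2 (the yield set and reference solutions).* With $s_+:=\max(s,0)$, define

$$
\mathbb K_\infty:=\{\xi\in\mathbb M_0:\xi_E+(\xi_T)_+^k+L|\xi^\perp|\le1\}.
$$

Every outer normal $\pi$ at a point $\xi$ satisfies $\pi_E\ge0$ and $\pi_T=k(\xi_T)_+^{k-1}\pi_E$. At the point $(1-s_+^k)E+sT$, the normal cone is

$$
\{\pi+ks_+^{k-1}\pi_ET:\pi\in\mathcal C\}. \tag{5.7}
$$

Let $S:=B_{5/2}\setminus\overline B_{3/2}$. Choose $y\in C_c^\infty(B_3\setminus\overline B_1;\mathbb R^3)$ with $|\varepsilon(y)|\le1/2$ everywhere and $\varepsilon(y)=c_2T$ on $S$, where $c_2>0$. For $0\le t\le1$, put $u_t:=(1+t)u_0+ty$. Let $\tau_t$ be the pointwise projection of $\varepsilon(u_t)$ onto $\mathbb K_\infty+\mathbb RI$, and put $p_t:=\varepsilon(u_t)-\tau_t$. The fields $\tau_t$ are uniformly bounded and uniformly Lipschitz. Set

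$$
\mathbb K_0:=\mathbb K_\infty\cap\{|\xi|\le3+\sup_t\|\tau_t\|_\infty\}.
$$

For some $\rho>0$ independent of $t$,

$$
E\in\mathbb K,\qquad\tau_t-T\in\mathbb K,\qquad\tau_t-E+\xi\in\mathbb K\quad(|\xi|\le2\rho). \tag{5.8}
$$

Hence $f_t:=-\operatorname{Div}\tau_t$ is safe, and $\bar\sigma(f_t)=\tau_t$ by (5.1).

Outside $B_3$ we have $\varepsilon(u_t)_T=0$, and the form of the normals forces $(p_t)_T=0$. In $B_{17}\setminus B_3$, (5.6) gives $\tau_t=E$ and $p_t=P+t(E+P)$.

In $B_3$, the intermediate value theorem provides $s=s(x)$ between $0$ and $t\varepsilon(y)_T$ such that

$$
t\varepsilon(y)_T-s=ks_+^{k-1}\big(t+t\varepsilon(y)_E+s_+^k\big).
$$

The last bracket lies in $[t/2,2t]$, and $|t\varepsilon(y)^\perp|\le t/2$. By (5.7), it follows that $\operatorname{dev}\tau_t=(1-s_+^k)E+sT$ in $B_3$. For small $t$ we conclude that

$$
|p_t|\le Ct\ \text{ in }B_3,\qquad|(p_t)_T|\le Ct^k\ \text{ in }\Omega,\qquad s=0\ \text{ in }B_1,\qquad s\ge ct\ \text{ in }S. \tag{5.9}
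$$

*Step 3 (a load near the line).* For small $t>0$, put

$$
h:=t^{1/(2\delta)},\qquad\eta:=t^{2k-3},\qquad\text{so that}\qquad h^\delta=t^{1/2},\quad h^\alpha=t^{2k-4}.
$$

Let $\zeta:=\eta\,\chi_3(x)\chi_4(\varrho/h)E$. Here the cut-off $\chi_3\in C_c^\infty(B_{1/2})$ equals one on $B_{1/4}$, and $\chi_4$ equals one on $[0,1]$ and zero on $[2,\infty)$. Using (5.5) for the last estimate, we find

$$
\|\zeta\|_2\le C\eta h,\qquad\|\operatorname{Div}\zeta\|_q\le C\eta h^{-\alpha}=Ct,\qquad\int\zeta:\varepsilon(z)\ge c\eta t^{1/2}. \tag{5.10}
$$

Put $f_t':=f_t-\operatorname{Div}\zeta$ and $\mathcal F:=\{f_t,f_t':0<t\le t_0\}$, with $t_0$ small. The fields $\tau_t-E$ and $\tau_t-E+\zeta$ verify part 2 of Assumption 2.1. Part 1 holds because the $f_t$ are bounded in $L^\infty$, while $f_t'-f_t$ tends to zero in $L^q$ as $t\to0$ and is bounded in $L^\infty$ for $t$ away from zero.

Let $[v',e',p']$ solve (P) for $f'_t$, so that $e'=\bar\sigma(f'_t)$. Define

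$$
\lambda:=H(p')-\tau_t:p'\ge0,\qquad\Gamma:=\lambda(\overline\Omega),\qquad M:=|p'|(B_1),\qquad\Delta:=\|e'-\tau_t\|_2 .
$$

We compare this solution with

$$
[u_t+z,\ \tau_t-g,\ p_t+\varepsilon(z)+g]\in W_{\rm ad},\qquad g:=1_{B_3}\,ks_+^{k-1}\varepsilon(z)_E\,T .
$$

By (5.6) and (5.7), the plastic strain of this triple is everywhere normal to $\mathbb K$ at $\tau_t$. Since $s=0$ in $B_1$, we have $|g|\le Ct^{k-1}$, and hence $\|g+\zeta\|_2^2\le C\eta t$. Also $\zeta:(p_t+g)\ge0$. Formula (5.1) with $\sigma=\tau_t+\zeta$, together with (5.10), gives

$$
\Gamma-\eta M\le C\eta t-c\eta t^{1/2}.
$$

For small $t$, therefore,

$$
\Gamma\le\eta M,\qquad M\ge ct^{1/2}. \tag{5.11}
$$

*Step 4 (the stress must change).* The definition of $H$ and (5.8) yield the following inequalities between measures:

$$
\rho|p'|\le\lambda+p_E',\qquad-p_T'\le\lambda,\qquad s^kp_E'-sp_T'\le\lambda\ \text{ on }S. \tag{5.12}
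$$

Both $e'+p'$ and $\tau_t+p_t$ have integral zero, so (5.9) gives $\int p_T'\le C(t^k+\Delta)$. By the second inequality in (5.12),

$$
|p_T'|(\overline\Omega)\le2\Gamma+C(t^k+\Delta).
$$

The other two inequalities and $s\ge ct$ then imply

$$
|p'|(S)\le C\big(t^{-k}\Gamma+t+t^{1-k}\Delta\big). \tag{5.13}
$$

Let $\chi\in C_c^\infty(B_{5/2})$ be a cut-off equal to one on $B_2$, and put $w:=v'-u_t$. With the rigid motion $a$ from (F1) on $S$,

$$
\int\chi\,\varepsilon(w)_E=-\int_S(w-a)\cdot E\nabla\chi\le C\big(|p'|(S)+t+\Delta\big).
$$

Since $p'=\varepsilon(w)+p_t-(e'-\tau_t)$, it follows from (5.9), (5.12) and (5.13) that

$$
\rho M\le\Gamma+\int\chi\,p_E'\le C\big(t^{-k}\Gamma+t+t^{1-k}\Delta\big).
$$

By (5.11), $t^{-k}\Gamma\le t^{k-3}M$ and $t\le Ct^{1/2}M$. Both terms can be absorbed for small $t$. Hence

$$
\Delta\ge ct^{k-1}M\ge ct^{k-1/2}.
$$

*Step 5 (conclusion).* Take $\mu:=t^2h^{-2-\alpha}=t^{2-(k-2)/\theta}$. This covers all large values of $\mu$ as $t\to0$. By (5.10), $(1+\mu)\|\zeta\|_2^2\le Ct^{2k}$. Lemma 5.1 now gives

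$$
\mathcal E_\mu(f_t)+\mathcal E_\mu(f_t')\ge ct^{k-1/2}=c\mu^{-\theta_k},\qquad\theta_k:=\theta\,\frac{k-1/2}{k-2-2\theta}.
$$

Since $\theta_k\to\theta$ as $k\to\infty$, it suffices to choose $k$ with $\theta_k<\theta'$. ∎

**Remark 5.4.** The examples also show that Theorem 3.3 fails for every $\beta>1$. In the plane, the solution for $f$ slips along a circle. In three dimensions, $[u_0+z,\tau_0,p_0+\varepsilon(z)]$ solves (P) for the bounded safe load $f_0$. By (5.5), its plastic strain has mass at least $cr^{1+\delta}$ in $B_r$ for small $r$, and $\delta$ can be made arbitrarily small. Its displacement is not in $L^{2/(1-\delta)}$, so the integrability threshold $2$ is optimal as well.

**Remark 5.5.** Theorems 4.2, 5.2 and 5.3 also hold for the classical visco-plastic regularization, which keeps $-\operatorname{Div}\sigma=f$ as a constraint. Indeed, the proofs of Lemmas 2.2 and 5.1 apply with zero equilibrium residual, and the divergence estimate becomes trivial.

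### 5.4. Outlook

Three questions are not settled here. First, Theorem 4.2 does not include the endpoint $\theta'=\theta$. Second, Theorem 5.3 uses anisotropic yield surfaces with edges, so the three-dimensional von Mises criterion may admit a better exponent. Third, the upper bound is proved only for clamped bodies. The lower bounds already limit any quantitative version of [8, Theorem 5.3] in its full generality, but surface forces and mixed boundary conditions might slow the convergence further.
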